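# SHARP THRESHOLDS FOR THE BLESSING OF AGGREGATION IN MASSIVE HETEROGENEOUS DATA

Claude

*Autonomous unpublished manuscript*

Consider $s$ sub-populations of size $n$ from a varying coefficient model with a common intercept and heterogeneous slopes. We determine how large $s$ must be before the pooled data can compete, in the worst case, with an oracle that knows both the intercept and the distribution of the slopes. We assume Gaussian noise, a common design with a centered independent regressor, and slopes in a known ball of a reproducing kernel Hilbert space with bounded eigenfunctions and eigenvalues asymptotic to $c\ell^{-2m}$, $m>1/2$. As $n\to\infty$, we obtain the minimax regret with its exact constant, uniformly over all $s\ge1$. For estimation, the regret first stays at Pinsker's bound, then declines along an explicit curve, and collapses when $\log s$ crosses the Shannon capacity of one sub-population, which is of order $n^{1/(2m+1)}$. We also find the exact shape of the collapse. For testing a simple hypothesis on one slope, the transition is continuous and occurs earlier, when $\log s$ is of order $n^{1/(4m+1)}$.

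*MSC 2020 subject classifications:* Primary 62G08, 62G10; secondary 62C12, 62C25.

**1. Introduction.** A massive dataset assembled from many sources carries two kinds of shared information. Some components of the model are the same in every source. The others vary, but the way in which they vary can itself be learned. This paper asks how many sources are needed to make full use of both kinds.

We work in the model of Lu, Cheng and Liu (2016). The $j$-th sub-population supplies a sample $\mathcal D_j$ of $n$ independent observations from

$$Y=g(X)+Z\beta_j(X)+\epsilon,\qquad j=1,\dots,s. \tag{1.1}$$

Those authors show that $\beta_j$ can be estimated as well as by an oracle that knows $g$; Zhao, Cheng and Liu (2016) give a partially linear counterpart. For testing a hypothesis on $\beta_j$ at the optimal rate, their analysis needs $s$ to be *large*, namely $s\gg n^{1/(4m+1)}$ at smoothness $m$. They call this the blessing of aggregation. Their conditions on $s$ are only sufficient, and they cover only polynomial growth.

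Under our assumptions, knowing $g$ is asymptotically worth nothing, even when $s=1$ (Lemma A.1). Any first-order gain from aggregation must therefore come from the other slopes. We measure it by the regret against an oracle that knows $g$ *and* the distribution of the slopes. Under Gaussian noise, a common design and polynomial eigenvalue decay (Assumptions 3.1 and 3.2), we prove the following for all $s\ge1$.

(a) *Estimation.* Let $k\asymp n^{1/(2m+1)}$ be the effective dimension. The minimax regret, in units of order $k/n$, is
$$F\Big(\frac{\log s}{k}\Big)\,\Phi\Big(\frac{C_n-\log s}{\sqrt{V_n}}\Big)+o(1).$$
Here $F$ is an explicit positive function, and $C_n$ and $V_n$ are the capacity and dispersion of a Gaussian channel. The same formula holds for fixed slopes against the best procedure that treats the sub-populations symmetrically.

(b) *Testing.* For a simple hypothesis on one slope, the minimax regret in total error probability is, up to $o(1)$, an explicit continuous function of $\log s/n^{1/(4m+1)}$. It tends to zero if and only if this ratio diverges.

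These benchmarks come from the compound and empirical Bayes theory of Robbins (1951, 1956). For Gaussian means of fixed dimension, nearly optimal regret bounds are due to Jiang and Zhang (2009), Saha and Guntuboyina (2020) and Polyanskiy and Wu (2021). For many curves or high-dimensional vectors, Koudstaal and Yao (2018) and Blanchard, Fermanian and Marienwald (2024) compete with linear oracles. To our knowledge, the exact regret against the unrestricted oracle was not known in a nonparametric model. The closest phenomena are the transition at capacity in learning the centers of a random Gaussian mixture (Romanov, Bendory and Ordentlich, 2022), and the transitions of kernel density estimators at exponential sample sizes (Biroli and Mézard, 2024).

Our lower bounds take the population of slopes to be a random code (Shannon, 1949), which the oracle can decode and the statistician cannot. Our upper bounds show that, for *every* population, the Bayes rule has a description of length $o(s)$ outside the event that an information density exceeds roughly $\log s$. This uses the sampling idea behind channel resolvability (Han and Verdú, 1993; see also Chatterjee and Diaconis, 2018). On the exceptional event, a duality inequality shows that one linear filter has exactly the required loss.

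Section 2 defines $F$, $C_n$ and $V_n$. Sections 3 and 4 treat estimation and testing, Section 5 gives examples, and the appendices contain the proofs.

**Notations:** $\Phi$ is the standard normal distribution function, $p_u$ is the density of $N(u,I)$ on $\mathbb R^n$, and $\mathrm{TV}$ is total variation distance. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. Limits are taken as $n\to\infty$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $s$ or the unknown functions.

**2. Background.** This section introduces the quantities in which the results are stated.

2.1. *Reproducing Kernel Hilbert Space.* Let $X\sim\mathbb P$, and let $\sigma^2$ and $\sigma_z^2$ be the variances of $\epsilon$ and $Z$. Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with eigenfunctions $\phi_1,\phi_2,\dots$, orthonormal in $L^2(\mathbb P)$, and eigenvalues $\mu_1\ge\mu_2\ge\dots>0$. Its ball of radius $R$ is
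$$\mathbb B=\Big\{\beta=\sum_\ell\theta_\ell\phi_\ell:\ \sum_\ell\theta_\ell^2/\mu_\ell\le R^2\Big\}.$$
When $\ell^{2m}\mu_\ell\to c_\mu\in(0,\infty)$, put
$$\nu=\frac{c_\mu R^2n\sigma_z^2}{\sigma^2},\qquad k=\nu^{1/(2m+1)},\qquad a_\ell=\frac{c_\mu}{k^{2m}\mu_\ell}.$$
We represent $\beta$ by $u=(\sqrt n\,\sigma_z\theta_\ell/\sigma)_{\ell\le n}$. This vector ranges over the ellipsoid $\mathcal E=\{u\in\mathbb R^n:\sum a_\ell u_\ell^2\le k\}$.

2.2. *Capacity and Risk.* Let $\lambda$ solve $\sum_\ell(\lambda-a_\ell)_+=k$, and define
$$C_n=\frac12\sum_{a_\ell<\lambda}\log\frac{\lambda}{a_\ell},\qquad V_n=\frac12\sum_{a_\ell<\lambda}\Big(1-\frac{a_\ell^2}{\lambda^2}\Big).$$
These are the water-filling capacity and the dispersion (Polyanskiy, Poor and Verdú, 2009) of the channel $u\mapsto N(u,I)$ with the power constraint of $\mathcal E$.

For a function $v\ge0$ on $(0,\infty)$, let $D(v)=\int v/(1+v)$ and $I(v)=\frac12\int\log(1+v)$. Put
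$$\tau_0=\frac m2\Big(\frac{(m+1)(2m+1)}{m}\Big)^{\frac1{2m+1}},\qquad \tau_1=m\Big(\frac{2m+1}{2m}\Big)^{\frac1{2m+1}},$$
so that $\tau_0<\tau_1$. For $\tau\in[0,\infty]$ define
$$F(\tau)=\max\Big\{D(v):\ \int x^{2m}v(x)\,dx\le1,\ \ I(v)\ge\tau\wedge\tau_1\Big\}.$$

This problem has an explicit solution. For $\omega\in[0,1]$ and $y>0$, let $b_\omega(y)\in(0,1]$ solve
$$(1-\omega)b^2+\omega b=y\wedge1. \tag{2.1}$$
Set $v_\omega(x)=1/b_\omega(x^{2m}/\lambda_\omega)-1$, with $\lambda_\omega$ chosen so that $\int x^{2m}v_\omega=1$.

**Proposition 2.1.** Suppose $\ell^{2m}\mu_\ell\to c_\mu$ with $m>1/2$. The function $F$ is continuous, constant on $[0,\tau_0]$ and strictly decreasing on $[\tau_0,\tau_1]$. Every $\tau\in[\tau_0,\tau_1]$ equals $I(v_\omega)$ for some $\omega$, and then $F(\tau)=D(v_\omega)$. In particular,
$$F(0)=(2m+1)^{\frac1{2m+1}}\Big(\frac m{m+1}\Big)^{\frac{2m}{2m+1}},\qquad F(\tau_1)=\Big(\frac{2m}{2m+1}\Big)^{\frac{2m}{2m+1}}.$$
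Moreover, $C_n/k\to\tau_1$ and $V_n/k\to2\tau_1/(4m+1)$.

The value $F(0)$ is the constant of Pinsker (1980).

**3. Two-Step Estimation.** We state the assumptions, then the main theorem, and then the procedure that attains it.

3.1. *Model Assumptions.*

**Assumption 3.1** (Covariate and Noise). The variables $X,Z,\epsilon$ are mutually independent, and their laws are fixed and common to all sub-populations. The variable $Z$ is bounded, $\mathbb EZ=0$ and $\sigma_z>0$. The noise is $N(0,\sigma^2)$ with $\sigma>0$.

**Assumption 3.2** (Kernel and Eigenfunction). The slopes lie in $\mathbb B$, and $\ell^{2m}\mu_\ell\to c_\mu\in(0,\infty)$ for some $m>1/2$. The intercept $g$ lies in a fixed ball of a possibly different RKHS, with eigenfunctions $\varphi_\ell$ and eigenvalues $O(\ell^{-2m_1})$ for some $m_1>1/2$. Both systems of eigenfunctions are uniformly bounded.

The eigen-systems, the radii, $\sigma$ and $\sigma_z$ are known. Procedures may be randomized.

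3.2. *Oracle Rule.* The risk of $\widehat{\boldsymbol\beta}=(\widehat\beta_1,\dots,\widehat\beta_s)$ is
$$\mathcal R(\widehat{\boldsymbol\beta})=\frac{n\sigma_z^2}{\sigma^2}\cdot\frac1s\sum_{j=1}^s\mathbb E\|\widehat\beta_j-\beta_j\|_{L^2(\mathbb P)}^2.$$
We consider two oracles.

- **Random slopes.** The $\beta_j$ are independent draws from an unknown law $G$ on $\mathbb B$. The oracle risk $\mathcal R^*(g,G)$ is the Bayes risk when $g$ and $G$ are known.
- **Fixed slopes.** Call a procedure *symmetric* if permuting the $s$ samples permutes its outputs in the same way. The oracle risk $\mathcal R^*(g,\boldsymbol\beta)$ is the infimum of the risks of symmetric procedures at $(g,\boldsymbol\beta)$. The procedure may be tailored to that parameter value.

The corresponding minimax regrets are
$$\mathrm{Reg}^{\rm ran}_{n,s}=\inf_{\widehat{\boldsymbol\beta}}\sup_{g,G}\{\mathcal R(\widehat{\boldsymbol\beta})-\mathcal R^*(g,G)\},\qquad \mathrm{Reg}^{\rm fix}_{n,s}=\inf_{\widehat{\boldsymbol\beta}}\sup_{g,\boldsymbol\beta}\{\mathcal R(\widehat{\boldsymbol\beta})-\mathcal R^*(g,\boldsymbol\beta)\}.$$

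**Theorem 3.3.** Suppose Assumptions 3.1 and 3.2 hold, and let $\mathrm{Reg}_{n,s}$ be either regret. Then
$$\sup_{s\ge1}\left|\frac{\mathrm{Reg}_{n,s}}{k}-F\Big(\frac{\log s}{k}\Big)\,\Phi\Big(\frac{C_n-\log s}{\sqrt{V_n}}\Big)\right|\to0.$$

There are thus four regimes.

- For $\log s\le\tau_0k$, the regret equals the minimax risk of a single sub-population. Pooling gives no first-order gain in the worst case.
- For $\log s\sim\tau k$ with $\tau_0<\tau<\tau_1$, pooling improves the constant but not the rate.
- For $\log s=C_n+x\sqrt{V_n}$, the regret is $k\{F(\tau_1)\Phi(-x)+o(1)\}$.
- Beyond this window the regret is $o(k)$. One estimator then matches every symmetric competitor, up to $o(k)$, at every parameter value.

In particular, the regret is $o(k)$ if and only if $(\log s-C_n)/\sqrt k\to\infty$.

3.3. *The Procedure.* The procedure uses a vector $b\in[0,1]^n$, a density $q$ on $\mathbb R^n$ and a constant $c_0$, all specified in the appendices. Let $T_0(w)$ be the Euclidean projection of $((1-b_\ell)w_\ell)_\ell$ onto $\mathcal E$. Let $L(u,y)=\|y-u\|^2\wedge c_0k$.

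**Step 1.** (Individual Summaries) Split $\mathcal D_j$ into parts of sizes $n-2n'$, $n'$ and $n'$, where $n'=\lceil nk^{-3/4}\rceil$. From the first part compute the nearly Gaussian statistic $\widetilde W_j$ of Lemma A.1. From the other two compute $U_j'$ and $U_j''$, each with coordinates $(\sqrt n/(n'\sigma\sigma_z))\sum_iZ_i\phi_\ell(X_i)Y_i$. Given $T:\mathbb R^n\to\mathcal E$, let $\widehat u_j(T)$ be whichever of $T(\widetilde W_j)$ and $T_0(\widetilde W_j)$ is closer to $U_j'$.

**Step 2.** (Aggregation for Heterogeneity) Let $\mathcal N\subset\mathcal E$ be a $1/n$-net with $\log|\mathcal N|\lesssim n\log n$. Put $M=\lceil s/n^5\rceil$ and $t=\log s-7\log n$. For each list $c\in\mathcal N^M$ define
$$T_c(w)=\operatorname*{argmin}_{y\in\mathcal N}\sum_{i=1}^M\{p_{c_i}(w)\wedge e^tq(w)\}\,L(c_i,y).$$
Choose $\widehat c$ to minimize $\sum_j\|\widehat u_j(T_c)-U_j''\|^2$. Report the functions with coefficient vectors $\widehat u_j(T_{\widehat c})$.

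In the first regime it suffices to report $T_0(\widetilde W_j)$.

**Remark 3.4.** Step 2 is an exhaustive search, and we make no claim of computational efficiency. The thresholds concern the worst population; particular populations can be learned much sooner.

**4. Heterogeneity Testing.** We turn to the simple test $H_0:\beta_1=0$. Any specified null function reduces to this case when the ball is centered at that function.

The other slopes $\beta_2,\dots,\beta_s$ are independent draws from an unknown law $G$ on $\mathbb B$. Under the alternative, $\beta_1$ is one more independent draw from $G$. For a test $\psi$ based on all the data, let $\mathrm{err}(\psi)$ be the sum of its two error probabilities. Its smallest value, $\mathrm{err}^*(g,G)$, is attained by the likelihood ratio test that knows $g$ and $G$. Define
$$\mathrm{Reg}^{\rm test}_{n,s}=\inf_\psi\sup_{g,G}\{\mathrm{err}(\psi)-\mathrm{err}^*(g,G)\},$$
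and define $\kappa(\tau)\ge0$ by
$$\kappa(\tau)^2=(2m+1)(4m+1)\Big(\frac{2\tau}{4m+1}\Big)^{2+\frac1{2m}}.$$

**Theorem 4.1.** Under Assumptions 3.1 and 3.2,
$$\sup_{s\ge1}\left|\mathrm{Reg}^{\rm test}_{n,s}-2\Phi\Big(-\frac12\,\kappa\Big(\frac{\log s}{\nu^{1/(4m+1)}}\Big)\Big)\right|\to0.$$
In particular, the regret tends to zero if and only if $\log s/n^{1/(4m+1)}\to\infty$.

The limit is the minimax error of Ermakov (1990) at separation $\|u\|^2=2\log s$. Below that separation, the other sub-populations reveal everything the oracle could use. Above it, they may reveal nothing.

**Remark 4.2.** By Lemmas A.1 and C.1, one sub-population already attains the separation rate $n^{-2m/(4m+1)}$ with $g$ unknown. Under our assumptions, the condition $s\gg n^{1/(4m+1)}$ of Lu, Cheng and Liu (2016) is therefore not needed for that rate. Matching the oracle's error requires the same condition with $\log s$ in place of $s$.

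**5. Examples.**

5.1. *Smoothing Spline Regression.* Let $X$ be uniform on $[0,1]$, and let $\mathcal H$ be the periodic Sobolev space with squared norm $(\int\beta)^2+\int(\beta^{(m)})^2$. The conditions on $\mathcal H$ hold with $c_\mu=\pi^{-2m}$. For cubic splines ($m=2$),
$$\tau_0\approx1.496,\qquad\tau_1\approx2.091,\qquad F(0)\approx0.998,\qquad F(\tau_1)\approx0.837.$$
About 84% of the regret is thus removed inside the window around capacity.

5.2. *Exponentially Decaying Kernels.* For these kernels the intermediate regime disappears.

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2 hold, except that $\mu_\ell\asymp e^{-\alpha\ell^p}$ for some $\alpha,p>0$. Put $k=(\alpha^{-1}\log n)^{1/p}$ and $C_n'=pk\log n/(2p+2)$. For either estimation regret, $\mathrm{Reg}_{n,s}/k\to1$ if $\limsup(\log s)/C_n'<1$, and $\mathrm{Reg}_{n,s}/k\to0$ if $\liminf(\log s)/C_n'>1$.

## APPENDIX A: A SINGLE SUB-POPULATION

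We rescale so that $\sigma=\sigma_z=1$, which changes only the radii. This appendix and Sections B.1 and B.2 use only the following properties of the eigenvalues. They hold in both Theorem 3.3 and Theorem 5.1, with $\mathcal E$ the range of $u$:

- $k\to\infty$, and $k^2\lesssim n^{1-\varepsilon}$ for some $\varepsilon>0$;
- $\sup_{u\in\mathcal E}\sum_{\ell>k}u_\ell^2\lesssim k$;
- both sequences of eigenvalues are $O(\ell^{-2m_*})$ for some $m_*>1/2$.

It follows that $g$ and $\beta$ are uniformly bounded and $\|u\|^2\lesssim n$. Discarding the coefficients beyond the $n$-th costs $o(1)$ in risk, so we may use the loss $\|\widehat u-u\|^2$. Throughout, $W=u+\xi$ with $\xi\sim N(0,I)$.

The first lemma is a version of the equivalence results of Brown, Cai, Low and Zhang (2002) and Reiß (2008). The proof follows Reiß in treating low frequencies separately and high frequencies by a triangular map. We apply the lemma to one sub-population at a time, so its error is never multiplied by $s$.

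**Lemma A.1.** The following hold uniformly in $(g,\beta)$.

(i) There is a randomized statistic $\widetilde W$ of $n-2n'$ observations, not depending on $(g,\beta)$, whose law is within $o(1)$ of $N(u,I)$ in total variation. Moreover, $\widetilde W=u+\xi+\rho$ with $\xi\sim N(0,I)$ and $\mathbb E\|\rho\|^2\to0$.

(ii) Let $\delta=k^{-3/4}$, and let $W^\delta\sim N(\sqrt\delta u,I)$ be independent of a full sample $\mathcal D$. If $g$ is known, $(\mathcal D,W^\delta)$ can be simulated from $W$ with error $o(1)$ in total variation.

PROOF. Let $n_0=n-2n'$ in (i) and $n_0=n$ in (ii). For $\ell\le n$ and $i\le n_0$, set
$$h_{2\ell-1}=\sqrt{n_0}\langle g,\varphi_\ell\rangle_{L^2(\mathbb P)},\quad h_{2\ell}=u_\ell,\quad A_{i,2\ell-1}=\frac{\varphi_\ell(X_i)}{\sqrt{n_0}},\quad A_{i,2\ell}=\frac{Z_i\phi_\ell(X_i)}{\sqrt n}.$$
In (ii), append $W^\delta$ to the responses and the corresponding deterministic rows to $A$. In both cases the response vector is $\mathbf Y=Ah+f+\boldsymbol\epsilon$, where the truncation error satisfies $\mathbb E\|f\|^2\lesssim n^{1-2m_*}$. The matrix $\mathbb EA^TA-I$ is diagonal. It vanishes at odd indices and is $O(\delta)$ at even ones.

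Let $k_0=2\lceil k\rceil$. Let $S$ agree with $A^TA$ on the leading $k_0\times k_0$ block and with $I$ elsewhere. Let $\Gamma$ be the upper triangular matrix with $A^TA=S+\Gamma+\Gamma^T$; its first $k_0$ columns vanish. The entries of a random row of $A$ are orthogonal in $L^2$ and bounded by $O(n^{-1/2})$. Hence $\mathrm{Var}((\Gamma h)_\ell)\lesssim n^{-1}\sum_{\ell'\ge\ell,\ \ell'>k_0}h_{\ell'}^2$, and
$$\mathbb E\|\Gamma h\|^2\lesssim\delta^2k+\frac1n\sum_{\ell>k_0}\ell h_\ell^2\lesssim k^{-1/2}+k^{1-2m_*},\qquad \mathbb E\|S-I\|_F^2\lesssim\delta^2k+\frac{k^2}n.$$
Both bounds tend to zero.

The matrix $S-\mathbb ES$ is a sum of $n_0$ independent centered terms of Frobenius norm $O(k/n)$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), the event $\Omega=\{\|S-I\|_F\le1/2\}$ fails with probability at most $2e^{-c'n/k^2}=o(1/n)$, for some $c'>0$.

On $\Omega$, put $H=S^{1/2}+S^{-1/2}\Gamma$, so that $H^TH=A^TA+\Gamma^TS^{-1}\Gamma$. If $Hx=0$, then $\Gamma x=0$ and hence $x=0$. We may therefore define $Q=AH^{-1}$ and $Q'=S^{-1/2}\Gamma H^{-1}$. They satisfy $Q^TQ+Q'^TQ'=I$ and
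$$Q^TA-S^{1/2}=(I-Q'^T)S^{-1/2}\Gamma,\qquad A-QS^{1/2}=QS^{-1/2}\Gamma.$$
Applied to $h$, each of these matrices gives a vector of norm at most $3\|\Gamma h\|$. By Pinsker's inequality, we also have $\mathrm{TV}(N(h,S^{-1}),N(h,I))\lesssim\|S-I\|_F$.

Let $\zeta$ denote independent standard normal noise. For (i), on $\Omega$ form
$$S^{-1/2}\{Q^T\mathbf Y+(I-Q^TQ)^{1/2}\zeta\}=h+S^{-1/2}(e+\xi').$$
Given the design, $\xi'$ is standard normal and $e$ is fixed, with $\|e\|\le3\|\Gamma h\|+\|f\|$. Off $\Omega$, use $\zeta$ instead. Let $\widetilde W$ consist of the even coordinates. The total variation claim follows from the bounds above, and
$$\mathbb E\|\rho\|^2\lesssim\mathbb E\|\Gamma h\|^2+\mathbb E\|f\|^2+\mathbb E\|S-I\|_F^2+nP(\Omega^c)\to0.$$

For (ii), use $g$ to extend $W$ to $W'\sim N(h,I)$, and draw the design. On $\Omega$, output $QS^{1/2}W'+(I-QQ^T)^{1/2}\zeta$. If $W'$ were $N(h,S^{-1})$, this output would be $N(QS^{1/2}h,I)$. That law is within $3\|\Gamma h\|+\|f\|$ of $N(Ah+f,I)$, which proves the claim. □

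For $b\in[0,1]^n$, put $\Lambda=\sum\{(1-b_\ell)\xi_\ell-b_\ell u_\ell\}^2$, so that $\|T_0(W)-u\|^2\le\Lambda$. Its mean is
$$D_b(u)=\sum\{(1-b_\ell)^2+b_\ell^2u_\ell^2\}.$$
Call $b$ a *filter* if $D_b\le c_0k$ on $\mathcal E$ for a constant $c_0$; this is the constant used in $L$. Since $\mathrm{Var}\,\Lambda\le4D_b(u)$, every filter satisfies
$$\mathbb E_u|\Lambda-D_b(u)|\lesssim\sqrt k. \tag{A.1}$$

**Lemma A.2.** For a filter $b$, uniformly in $g$, $\beta$ and $T:\mathbb R^n\to\mathcal E$,
$$\mathbb E\|\widehat u(T)-u\|^2\le\mathbb E_u\big[L(u,T(W))\wedge L(u,T_0(W))\big]+o(k).$$

PROOF. Since $Z$ is centered and independent of $X$, we have $\mathbb EU'=u$ for every $g$. For a unit vector $e$, $\mathrm{Var}\langle e,U'\rangle\lesssim n/n'\le k^{3/4}$.

Take $e$ along $T(\widetilde W)-T_0(\widetilde W)$, which is independent of $U'$, and put $\eta=|\langle e,U'-u\rangle|$. For either candidate $y$,
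$$\|\widehat u-u\|^2-\|y-u\|^2\le2\langle\widehat u-y,U'-u\rangle\le2\eta(\|\widehat u-u\|+\|y-u\|).$$
Thus $\|\widehat u-u\|\le\min_y\|y-u\|+2\eta$, and $\mathbb E\eta^2=o(k)$. Next,
$$\min_y\|y-u\|^2\le\min_yL(u,y)+\big\{(\sqrt\Lambda+\|\rho\|)^2-c_0k\big\}_+.$$
The last term has mean $o(k)$ by (A.1). The first is at most $c_0k$, so Lemma A.1(i) lets us replace $\widetilde W$ by $W$ at cost $o(k)$. Minkowski's inequality completes the proof. □

## APPENDIX B: PROOFS FOR ESTIMATION

The Bayes procedure for $(g,G)$ is symmetric. Conditioning on the slopes therefore gives $0\le\mathrm{Reg}^{\rm ran}\le\mathrm{Reg}^{\rm fix}$. We bound $\mathrm{Reg}^{\rm fix}$ from above and $\mathrm{Reg}^{\rm ran}$ from below.

**B.1. A General Upper Bound.**

**Lemma B.1.** Consider a decision problem with a finite parameter set $\Theta$, densities $p_\vartheta$, a finite action set $\mathcal A$, a loss $L'\in[0,1]$ and a prior $G$. Let $q$ be a density, and put $\bar p_\vartheta=p_\vartheta\wedge e^tq$ and $\gamma=e^t\log(2|\mathcal A|)/M$. For $c\in\Theta^M$, let $T_c(w)$ minimize $h_c(w,y)=M^{-1}\sum_i\bar p_{c_i}(w)L'(c_i,y)$ over $y\in\mathcal A$. Then for some $c$,
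$$\iint L'(\vartheta,T_c(w))\,\bar p_\vartheta(w)\,dw\,dG(\vartheta)\le\text{Bayes risk}+3\sqrt\gamma+\gamma.$$

PROOF. Draw the $c_i$ independently from $G$. Put $h=\mathbb Eh_c$ and $p_G=\int p_\vartheta\,dG$. Each summand of $h_c$ lies in $[0,e^tq(w)]$ and has variance at most $e^tq(w)p_G(w)$. The maximal form of Bernstein's inequality gives
$$\mathbb E\max_y|h_c(w,y)-h(w,y)|\le\sqrt{2\gamma q(w)p_G(w)}+\gamma q(w)/3.$$
By the Cauchy–Schwarz inequality, the right side integrates to at most $\sqrt{2\gamma}+\gamma/3$. Finally, $h(w,T_c(w))\le\min_yh(w,y)+2\max_y|h_c-h|$, and $\int\min_yh$ is at most the Bayes risk. □

Fix slopes with vectors $u_1,\dots,u_s$. Let $G_s$ be their empirical law. Let $\mathcal B$ be the Bayes risk under the prior $G_s$ and the loss $L$ when $W$ is observed.

The next proof compares the symmetric oracle with one that sees a single sample. Such comparisons are studied by Greenshtein and Ritov (2009), and the use of entropy and a small change of noise level is in the spirit of Han, Niles-Weed, Shen and Wu (2025).

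**Lemma B.2.** Uniformly in $s$, $g$ and $\boldsymbol\beta$, we have $\mathcal R^*(g,\boldsymbol\beta)\ge\mathcal B-o(k)$.

PROOF. Assign the slopes to the sub-populations by a uniform random permutation $\pi$. This does not change the risk of a symmetric procedure. With $J=\pi(1)$ and $\mathcal D=(\mathcal D_1,\dots,\mathcal D_s)$, we get $\mathcal R^*\ge\mathrm{mmse}(u_J\mid\mathcal D)$, the minimum mean squared error.

Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. The samples are independent given $\pi$, so $\mathsf I(\pi;\mathcal D)\le s\,\mathsf I(J;\mathcal D_1)$. Hence
$$s\,\mathsf H(J\mid\mathcal D)\ge\mathsf H(\pi\mid\mathcal D)\ge\log s!-s\,\mathsf I(J;\mathcal D_1)\ge s\{\mathsf H(J\mid\mathcal D_1)-1\}.$$
That is, $\mathsf I(J;\mathcal D\mid\mathcal D_1)\le1$.

Add an observation $W^\delta\sim N(\sqrt\delta u_J,I)$. By the identity of Guo, Shamai and Verdú (2005), $\mathsf I(J;W^\delta\mid\cdot)=\frac12\int_0^\delta\mathrm{mmse}(u_J\mid\cdot,W^x)\,dx$. The integrand is non-increasing in $x$. With the chain rule, this gives
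$$\tfrac\delta2\,\mathrm{mmse}(u_J\mid\mathcal D_1,W^\delta)\le\mathsf I(J;W^\delta\mid\mathcal D_1)\le1+\mathsf I(J;W^\delta\mid\mathcal D)\le1+\tfrac\delta2\,\mathrm{mmse}(u_J\mid\mathcal D).$$
Since $L\le c_0k$, Lemma A.1(ii) shows that the mmse on the left is at least $\mathcal B-o(k)$. The lemma follows because $2/\delta=o(k)$. □

**Proposition B.3.** For any filter $b$ and any $s$, $\mathrm{Reg}^{\rm fix}\le\sup_{\mathcal E}D_b+o(k)$. If $s\ge n^7$, then for any density $q$,
$$\mathrm{Reg}^{\rm fix}\le\Psi+o(k),\qquad\text{where }\ \Psi=\sup_{u\in\mathcal E}D_b(u)\,P_u\{p_u(W)>e^tq(W)\}.$$

PROOF. The first claim is Lemma A.2 with $T=T_0$.

For the second, round parameters and actions to $\mathcal N$. This changes risks under $L$ by $o(1)$, because $\mathcal E$ has diameter $O(\sqrt n)$ and $\mathrm{TV}(p_u,p_{u'})\le\|u-u'\|$. Apply Lemma B.1 to the rounded $G_s$ with $L'=L/(c_0k)$. Here $\gamma\lesssim(\log n)/n$.

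We have $p_u\le\bar p_u+p_u\mathbb 1\{p_u>e^tq\}$. Bound the smaller of the two candidate losses by $L(u,T_c)$ against the first term and by $\Lambda$ against the second. By (A.1) and Lemma A.2, some list $c$ satisfies
$$\frac1s\sum_j\mathbb E\|\widehat u_j(T_c)-u_j\|^2\le\mathcal B+\Psi+o(k). \tag{B.1}$$

The list $\widehat c$ minimizes $s^{-1}\sum_j\{\|\widehat u_j(T_c)\|^2-2\langle\widehat u_j(T_c),U_j''\rangle\}$. The vector $U_j''$ is exactly unbiased for $u_j$ and independent of $\widehat u_j(T_c)$. So the mean of this criterion is the left side of (B.1), up to a term free of $c$.

We have $\|\widehat u_j\|\lesssim\sqrt n$, and $\|U_j''\|$ is at most $O(n)$ times an average of the $|Y_i|$. Both the criterion and the realized loss are therefore averages of $s$ independent variables of sub-Gaussian norm $O(n^{3/2})$. Their expected maximal deviations over $c$ are
$$O\big(n^{3/2}(M\log|\mathcal N|/s)^{1/2}\big)=o(1).$$
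Hence (B.1) holds for $\widehat c$ as well. Now apply Lemma B.2. □

**B.2. A General Lower Bound.** For a positive vector $b$, let $q_b$ be the density of $N(0,\mathrm{diag}(1/b_\ell))$. Put $j_b=\log\{p_u(W)/q_b(W)\}$. Then
$$j_b=J_b(u)+\sum\Big\{b_\ell u_\ell\xi_\ell-\frac{1-b_\ell}2(\xi_\ell^2-1)\Big\},\qquad J_b(u)=\frac12\sum\{b_\ell(u_\ell^2+1)-1-\log b_\ell\}. \tag{B.2}$$

Both of our lower bounds use a *random population* built from a law $\Pi$ on $\mathcal E$. Take $g=0$. Draw $ns$ codewords independently from $\Pi$, and let $G$ be uniform on the corresponding functions. The codeword of sub-population $j$ is also picked by another sub-population with probability at most $1/n$. Replacing it by a fresh draw on that event proves the following fact.

(R) After averaging over the codewords, and up to $1/n$ in total variation, $u_j\sim\Pi$ and $(u_j,\mathcal D_j)$ is independent of the other samples.

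**Proposition B.4.** Let $v\in[0,\infty)^n$ have $O(k)$ nonzero entries, and suppose $b_\ell=1/(1+v_\ell)$ defines a filter. Put $D_n=\sum(1-b_\ell)$ and $I_n=\frac12\sum\log(1+v_\ell)$. Let $\Pi$ be $N(0,\mathrm{diag}\,v)$ conditioned on a subset of $\mathcal E$ of probability $\gtrsim k^{-1/4}$. Then $\mathbb E_\Pi|j_b-I_n|\lesssim k^{3/4}$, and
$$\mathrm{Reg}^{\rm ran}\ge D_n\,P_\Pi\{j_b>\log(snk)\}-o(k).$$

PROOF. First consider the unconditioned Gaussian prior. Both $j_b-I_n=\frac12\sum(b_\ell W_\ell^2-\xi_\ell^2)$ and $\Lambda-D_n$ have mean zero and variance $O(k)$. The posterior is Gaussian with variances $1-b_\ell$. A Gaussian measure gives a ball the most mass when the ball is centered at its mean (Anderson, 1955). So, by Chebyshev's inequality, any estimator based on $W$ has loss below $D_n-k^{3/4}$ with probability $O(k^{-1/2})$.

Passing to $\Pi$ multiplies expectations of non-negative variables by at most $O(k^{1/4})$. This proves the claim on $j_b$ and gives $\mathbb E_\Pi|\Lambda-D_n|=o(k)$. Together with (R) and Lemma A.1(ii), it also shows that every procedure has risk at least $D_n-o(k)$, on average over the random population.

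The oracle knows the codewords. Let $T(w)$ be the first codeword $u'$ with $p_{u'}(w)>snk\,q_b(w)$, or $0$ if there is none. The marginal density of $W$ is at most $O(k^{1/4})q_b$. By Markov's inequality, a codeword independent of $W$ passes this threshold with probability $O(k^{1/4}/(snk))$. A union bound gives
$$P\{T(W)\ne u\}\le P_\Pi\{j_b\le\log(snk)\}+o(1).$$
By Lemma A.2, the average oracle risk is at most
$$\mathbb E[\Lambda\mathbb 1\{T(W)\ne u\}]+o(k)=D_nP\{T(W)\ne u\}+o(k).$$
Subtracting proves the proposition. □

**B.3. Proof of Proposition 2.1.** The functionals $D$ and $I$ are strictly concave, with gradients $b^2$ and $b/2$ at $b=1/(1+v)$. By (2.1), the gradient of $(1-\omega)D+2\omega I$ at $v_\omega$ is at most $x^{2m}/\lambda_\omega$, with equality where $v_\omega>0$. So $v_\omega$ is the unique maximizer of this functional subject to $\int x^{2m}v\le1$. It follows that $F(I(v_\omega))=D(v_\omega)$, and that $F=D(v_0)$ on $[0,I(v_0)]$.

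The two extreme profiles are $1+v_0=(x_0/x)^m\vee1$ and $1+v_1=(x_1/x)^{2m}\vee1$, with $x_0=2\tau_0/m$ and $x_1=\tau_1/m$. Integration gives $I(v_0)=\tau_0$, $I(v_1)=\tau_1$ and the stated values of $F$.

For $y\le1$ we have $y\le b_\omega(y)\le\sqrt y$. By dominated convergence, $\lambda_\omega$, $I(v_\omega)$ and $D(v_\omega)$ are continuous on $[0,1]$. Thus $I(v_\omega)$ takes every value in $[\tau_0,\tau_1]$, and $F$ is continuous by compactness. Uniqueness of the maximizers gives the strict decrease.

We also need a discrete version. For fixed $\omega$, set
$$b_\ell=b_\omega(a_\ell/\lambda),\qquad v_\ell=1/b_\ell-1,\qquad\text{with }\lambda\text{ such that }\sum a_\ell v_\ell=k. \tag{B.3}$$
The ratio $a_\ell/(\ell/k)^{2m}$ does not depend on $n$ and tends to one as $\ell\to\infty$. Riemann sums, dominated by the same bounds, give $\lambda\to\lambda_\omega$, $D_n/k\to D(v_\omega)$ and $I_n/k\to I(v_\omega)$. For $\omega=1$ we have $I_n=C_n$, and
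$$\frac{V_n}k\to\frac12\int_0^{x_1}\{1-(x/x_1)^{4m}\}\,dx=\frac{2\tau_1}{4m+1}.\qquad\square$$

**B.4. Proof of Theorem 3.3.** By passing to subsequences, it suffices to treat sequences $s=s_n$ with $\log s/k\to\tau\in[0,\infty]$. Both $t$ and $\log(snk)$ equal $\log s+o(\sqrt k)$.

Take $b$ and $v$ from (B.3). Only $O(k)$ of the $v_\ell$ are nonzero, and $b_\ell^2\le a_\ell/\lambda$. So $b$ is a filter and $\mathrm{Var}_u\,j_b\lesssim k$. Direct calculation gives
$$D_b(u)=D_n+\sum b_\ell^2(u_\ell^2-v_\ell),\qquad J_b(u)=I_n+\frac12\sum b_\ell(u_\ell^2-v_\ell).$$
By (2.1), every $u\in\mathcal E$ therefore satisfies the duality inequality
$$(1-\omega)\{D_b(u)-D_n\}+2\omega\{J_b(u)-I_n\}\le\frac1\lambda\sum a_\ell(u_\ell^2-v_\ell)\le0. \tag{B.4}$$

For the lower bounds, let $\Pi$ be $N(0,\mathrm{diag}\,v)$ conditioned on the shell $k-k^{1/4}\le\sum a_\ell u_\ell^2\le k$. The $O(k)$ nonzero weights $a_\ell v_\ell$ are at most $\lambda$ and sum to $k$. By the Berry–Esseen theorem the shell has probability $\asymp k^{-1/4}$, so Proposition B.4 applies.

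*Below capacity: $\tau<\tau_1$.* If $\tau\le\tau_0$, take $\omega=0$. Then (B.4) gives $D_b\le D_n=kF(\tau)+o(k)$, and Proposition B.3 gives the upper bound.

If $\tau>\tau_0$, take $\omega\in(0,1)$ with $I(v_\omega)=\tau$, and let $q=q_b$. When $J_b(u)<t-k^{3/4}$, Chebyshev's inequality gives $P_u(j_b>t)\lesssim k^{-1/2}$. Otherwise $J_b(u)\ge I_n-o(k)$, and (B.4) gives $D_b(u)\le D_n+o(k)$. Hence $\Psi\le kF(\tau)+o(k)$.

For the lower bound, choose $\omega$ with $I(v_\omega)=\tau'\in(\tau\vee\tau_0,\tau_1)$. Proposition B.4 gives a regret of at least $kF(\tau')-o(k)$. Now let $\tau'\downarrow\tau\vee\tau_0$.

*At and above capacity: $\tau\ge\tau_1$.* Take $\omega=1$, so that $b_\ell=(a_\ell/\lambda)\wedge1$. Put $\Delta(u)=\sum b_\ell^2(u_\ell^2-v_\ell)$. Then
$$D_b(u)=D_n+\Delta(u),\qquad\mathrm{Var}_u\,j_b=V_n+\Delta(u), \tag{B.5}$$
$$J_b(u)=C_n-\frac{k-\sum a_\ell u_\ell^2}{2\lambda}-\frac12\sum\Big(\frac{a_\ell}\lambda-1\Big)_+u_\ell^2\le C_n. \tag{B.6}$$
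The variance is at least $\frac12\sum(1-b_\ell)^2\gtrsim k$. By (B.2), each higher cumulant of $j_b$ is bounded by a constant times the variance. So the standardized $j_b$ is asymptotically normal, uniformly in $u$.

Under $\Pi$ we have $J_b(u)=C_n-O(k^{1/4})$. Also $\mathbb E_\Pi|\Delta|\lesssim k^{3/4}$, since $\Delta$ has mean zero and variance $O(k)$ before conditioning. Proposition B.4 then gives the lower bound
$$D_n\,\Phi\big((C_n-\log s)/\sqrt{V_n}\big)-o(k).$$

For the upper bound, we must show that only vectors with $\Delta(u)=o(k)$ contribute to $\Psi$. Put $\eta^2=\{(C_n-t)_++k^{3/4}\}/k$, which tends to zero. Define $b_\ell^\pm=b_\ell(1\pm\eta b_\ell)$ if $a_\ell\le2\lambda$, and $b_\ell^\pm=1$ otherwise. Take
$$q=(q_b+q_{b^+}+q_{b^-})/3.$$
On the event $p_u>e^tq$, each of $j_b$, $j_{b^+}$ and $j_{b^-}$ exceeds $t-\log3$. Each has variance $O(k)$. So the event has probability $O(k^{-1/2})$ unless
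$$\min\{J_b(u),J_{b^+}(u),J_{b^-}(u)\}\ge t-k^{3/4}\ge C_n-\eta^2k.$$

Suppose this holds. Then (B.6) gives $\sum_{a_\ell>2\lambda}u_\ell^2\le2\eta^2k$. Expanding the logarithm in (B.2) gives
$$J_{b^\pm}(u)=J_b(u)\pm\frac\eta2\sum_{a_\ell\le2\lambda}b_\ell^2(u_\ell^2-v_\ell)+O(\eta^2k).$$
Since $J_b(u)\le C_n$, the last sum is $O(\eta k)$ in absolute value. Thus $\Delta(u)=o(k)$. By (B.5), (B.6) and asymptotic normality,
$$\Psi\le D_n\,\Phi\big((C_n-\log s)/\sqrt{V_n}\big)+o(k).$$
As $D_n/k\to F(\tau_1)$, Proposition B.3 completes the proof. □

**B.5. Proof of Theorem 5.1.** Here $\sum_{\ell>k}u_\ell^2\lesssim1$. The filter $b_\ell=\mathbb 1\{\ell>k\}$ therefore gives $\mathrm{Reg}\le k+o(k)$ for every $s$.

Now take $v_\ell=nR^2\mu_\ell/(2k)$ for $\ell\le k$ and $v_\ell=0$ otherwise, with $b_\ell=1/(1+v_\ell)$. For $\ell\le k$ we have $v_\ell\asymp k^{-1}n^{1-(\ell/k)^p}$, so $D_n\sim k$ and $I_n\sim C_n'$. On $\mathcal E$ we have $\sum b_\ell u_\ell^2\le2k+O(1)$. Hence $b$ is a filter, $J_b(u)\le I_n+O(k)$ and $\mathrm{Var}_u\,j_b\lesssim k$.

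Note that $k+\log n=o(C_n')$. Above the threshold, Proposition B.3 with $q=q_b$ and Chebyshev's inequality give $\mathrm{Reg}=o(k)$. Below it, condition $N(0,\mathrm{diag}\,v)$ on $\mathcal E$, whose probability tends to one. Proposition B.4 then gives $\mathrm{Reg}\ge k-o(k)$. □

## APPENDIX C: PROOF FOR THE HYPOTHESIS TEST

We first record the calculation of Ermakov (1990) in the form we need.

**Lemma C.1.** Fix $\tau\in(0,\infty)$, and put $r^2=2\tau\nu^{1/(4m+1)}$ and $\kappa=\kappa(\tau)$.

(i) Some test $\psi_0(W)$ has both error probabilities at most $\Phi(-\kappa/2)+o(1)$, uniformly over $u\in\mathcal E$ with $\|u\|\ge r$.

(ii) For $\eta\in(0,1/2)$ there is a law $\Pi$ on $\{u\in\mathcal E:\|u\|^2\ge(1-2\eta)r^2\}$ such that $1-\mathrm{TV}(p_0,\int p_u\,d\Pi)\to2\Phi(-(1-\eta)\kappa/2)$.

PROOF. Write $\widetilde a_\ell=c_\mu/\mu_\ell\sim\ell^{2m}$, so that $\mathcal E=\{\sum\widetilde a_\ell u_\ell^2\le\nu\}$. Let $K^{2m}=(4m+1)\nu/r^2$ and $w_\ell=(1-\widetilde a_\ell/K^{2m})_+$. Then $K\to\infty$, $K=o(n)$ and $\kappa^2=(2m+1)r^4/((4m+1)K)$. Also,
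$$\sum w_\ell\sim\frac{2mK}{2m+1},\qquad\sum\widetilde a_\ell w_\ell\sim\frac{K^{2m}}{4m+1}\sum w_\ell,\qquad\sum w_\ell^2\sim\frac{4m}{4m+1}\sum w_\ell.$$

(i) The statistic $\sum w_\ell(W_\ell^2-1)/(2\sum w_\ell^2)^{1/2}$ is asymptotically standard normal at $u=0$. Under the alternative, $\sum w_\ell u_\ell^2\ge r^2-\nu/K^{2m}=4mr^2/(4m+1)$. So the mean of the statistic is at least $\kappa-o(1)$. Its term linear in $\xi$ has variance $O(K^{-1/2})$ times that mean. Reject when the statistic exceeds $\kappa/2$.

(ii) Let $v_\ell=(1-\eta)r^2w_\ell/\sum_iw_i$. Under $N(0,\mathrm{diag}\,v)$, both $\|u\|^2/r^2$ and $\sum\widetilde a_\ell u_\ell^2/\nu$ tend to $1-\eta$ in probability. Conditioning on the stated set thus changes the law by $o(1)$; let $\Pi$ be the result.

Before conditioning, the log-likelihood ratio is $\frac12\sum\{v_\ell W_\ell^2/(1+v_\ell)-\log(1+v_\ell)\}$. Put $\kappa'=(1-\eta)\kappa$. Since $\max v_\ell\to0$ and $\frac12\sum v_\ell^2\to\kappa'^2$, its null law tends to $N(-\kappa'^2/2,\kappa'^2)$. The claim follows. □

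**C.1. Proof of Theorem 4.1.** By passing to subsequences, assume that $\log s/\nu^{1/(4m+1)}\to\tau_*\in[0,\infty]$.

*Upper bound.* If $\tau_*=0$, the test that never rejects has regret at most one. Otherwise fix $\tau\in(0,\tau_*)$ and take $\psi_0$ from Lemma C.1(i).

Under $P_u$, $\log(p_u/p_0)$ is $N(\|u\|^2/2,\|u\|^2)$. It therefore exceeds $t$ with probability $o(1)$, uniformly over $\|u\|<r$. Hence
$$\sup_{u\in\mathcal E}P_u\{\psi_0=0,\ p_u>e^tp_0\}\le\Phi(-\kappa(\tau)/2)+o(1). \tag{C.1}$$

Apply Lemma B.1 with $q=p_0$, the 0–1 testing loss, and $\Theta=\{*\}\cup\mathcal N$, where $*$ represents the null and $p_*=p_0$. The prior puts half its mass on $*$ and half on the rounded $G$. Since $t\ge0$, we have $\bar p_*=p_0$. By Lemma A.1(ii), twice the Bayes risk of this problem is at most $\mathrm{err}^*(g,G)+o(1)$.

Let $\psi_c$ reject when either $T_c$ or $\psi_0$ does. By (C.1) and the level of $\psi_0$, some $\psi_c$ has total error in the Gaussian model at most
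$$\mathrm{err}^*(g,G)+2\Phi(-\kappa(\tau)/2)+o(1). \tag{C.2}$$
Choose $\widehat c$ to minimize
$$P_0\{\psi_c(W)=1\}+\frac1{s-1}\sum_{j\ge2}\mathbb 1\{\psi_c(\widetilde W_j)=0\},$$
and use the test $\psi_{\widehat c}(\widetilde W_1)$.

The number of lists is $e^{o(s)}$. By Hoeffding's inequality, the expected maximal deviation of the criterion from its mean is $o(1)$. By Lemma A.1(i), that mean is uniformly within $o(1)$ of both the Gaussian and the actual total error of $\psi_c$. The list $\widehat c$ is independent of $\mathcal D_1$ and has the same law under both hypotheses. So (C.2) bounds the error of our test. Now let $\tau\uparrow\tau_*$.

*Lower bound.* The regret is non-negative, so we may assume $\tau_*<\infty$. Fix $\tau$ and $\eta$ with $(1-2\eta)\tau>\tau_*$. Build the random population from the law $\Pi$ of Lemma C.1(ii). By (R) and Lemma A.1(ii), every test has average total error at least $2\Phi(-(1-\eta)\kappa(\tau)/2)-o(1)$.

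The oracle can reject when $\langle u',\widetilde W_1\rangle/\|u'\|>\sqrt{2\log(ns)}$ for some codeword $u'$. Its type I error is at most $ns\,\Phi(-\sqrt{2\log(ns)})+o(1)$, which tends to zero. Its type II error tends to zero because $\|u'\|-\sqrt{2\log(ns)}\to\infty$ uniformly over the codewords. Letting $\eta\downarrow0$ and then $\tau\downarrow\tau_*$ completes the proof. □

## REFERENCES

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. Preprint.

Blanchard, G., Fermanian, J.-B. and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30**.

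Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35**.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* **57**.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**.

Han, Y., Niles-Weed, J., Shen, Y. and Wu, Y. (2025). Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. Preprint.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**.

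Koudstaal, M. and Yao, F. (2018). From multiple Gaussian sequences to functional data and beyond: a Stein estimation approach. *J. R. Stat. Soc. Ser. B* **80**.

Lu, J., Cheng, G. and Liu, H. (2016). Nonparametric heterogeneity testing for massive data. arXiv:1601.06212.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**.

Polyanskiy, Y., Poor, H. V. and Verdú, S. (2009). Dispersion of Gaussian channels. *Proc. IEEE Int. Symp. Inform. Theory*.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. Preprint.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*

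Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.*

Romanov, E., Bendory, T. and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models. *Proc. Conf. Learning Theory*.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48**.

Shannon, C. E. (1949). Communication in the presence of noise. *Proc. IRE* **37**.

Zhao, T., Cheng, G. and Liu, H. (2016). A partially linear framework for massive heterogeneous data. *Ann. Statist.* **44**.
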